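# Trajectories of Lifted Ellipsoids: Linear Programs with $k$ Linking Rows and Columns in $\tilde O(\sqrt k)$ Rounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies linear programs that fall apart into independent blocks when $k$ rows and columns are deleted. A decomposition algorithm solves such a program in rounds. In each round the blocks solve problems of their own, and a coordinator adds their replies. The known bounds on the number of rounds per digit of accuracy grow like $k$, or like the square root of the size or rank of the whole program.

We give a deterministic algorithm, in real arithmetic, that reduces the duality gap of a given strictly feasible primal-dual pair by a factor $\varepsilon$ in $O(\sqrt k\,\log^9\Lambda\,\log(\Lambda/\varepsilon))$ rounds. Here $\Lambda$ measures the centrality of the given pair, and is $O(n)$ on the central trajectory of a program with $n$ variables. Each message consists of $O(k^2)$ numbers, and each block solves an explicit convex program. If the blocks have at most $m$ variables, the algorithm runs in parallel arithmetic time $\sqrt{km}\,(\log\Lambda)^{O(1)}\log(1/\varepsilon)$.

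The algorithm follows a trajectory of $k$-dimensional ellipsoids lifted into the space of all the variables. We bound the length of this trajectory and show that a Legendre transform mapping has polylogarithmic distortion near it. The results improve no bound when $k$ is comparable to $n$.

## 1. Introduction

Karmarkar's algorithm [K] halves the optimality gap of a linear program with $n$ variables in $O(n)$ iterations. Renegar [R1] reduced this to $O(\sqrt n)$. Bayer and Lagarias [BL] proposed studying such algorithms through their trajectories, described by a Riemannian metric and by Legendre transform coordinates. This raises the question of which dimension controls the length of the best trajectory. Lee and Sidford [LS] showed that, up to logarithms, $n$ can be replaced by the rank of the constraints.

For many large programs the rank is itself of order $n$, although the parts of the program interact through a space of small dimension $k$. A two-stage stochastic program with $k$ first-stage variables is an example. So is a program in which many agents share $k$ resources. The methods of Dantzig and Wolfe [DW] and Benders [Be] were designed for these cases. We show that $\tilde O(\sqrt k)$ rounds of coordination suffice. The number and the sizes of the blocks enter only through logarithms.

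The difficulty is that the relevant $k$-dimensional polytope is a *projection* of a polytope with $n$ facets. It may have exponentially many facets of its own, so they cannot usefully be weighted one at a time. We instead move a point together with a $k$-dimensional ellipsoid about it, both lying in the large space. The ellipsoid records how every block would respond to a small change in the linking quantities. Its projection supplies the metric.

We mention some related work. When only rows or only columns link the blocks, cutting plane methods [V] need $\tilde O(k)$ rounds per digit. Decomposition with the logarithmic barrier needs $O(\sqrt n)$; see Zhao [Z]. Methods for parallel nonsmooth optimization [BJLLS] need fewer than $k$ rounds at low accuracy, with polynomial dependence on $1/\varepsilon$. The universal barrier [NN] of the projected polytope has parameter $O(k)$, but its derivatives are integrals involving all the blocks at once. The papers [VWW] and [GLP] study total communication in distributed optimization. Jiang, Kyng and Zöcklein [JKZ] solve general programs in $O(\log(n/\varepsilon))$ long steps, each a nonlinear problem in all $n$ variables.

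The closest work is [LS], whose barrier smooths the volume of the John ellipsoid [J]. Our lifts are the affine decision rules of [BGGN], which Zhen and den Hertog [ZH] used to inscribe ellipsoids in projected polytopes. Our corrector is forward-backward splitting [LM] applied to a partial inverse [Sp]. The new ingredient is a smoothing that is jointly convex in the point and the lift, and whose curvature bounds survive the projection.

Section 2 states the results. Section 3 explains why lifted ellipsoids are large enough. Sections 4 and 5 construct and measure the trajectory, and Sections 6 and 7 follow it. Appendix A treats parallel time.

## 2. Summary of results

### A. Main results

Consider the standard form linear program

$$\text{minimize } \langle c,x\rangle \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{2.1}$$

with $x\in\mathbb R^n$, and put $W=\ker A$. A *dual slack* is a vector $s\ge0$ in $c+W^\perp$. For feasible $x$ the duality gap is $\langle x,s\rangle$.

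We assume throughout that a feasible $x^0>0$ and a dual slack $s^0>0$ are given, and set

$$\Lambda=\max\Big\{100,\ \frac{\langle x^0,s^0\rangle}{\min_i x_i^0s_i^0}\Big\}.$$

Thus $\Lambda\ge n$, and $\Lambda=\max\{100,n\}$ on the central trajectory. For $0<\varepsilon\le\frac12$, an *$\varepsilon$-solution* is a feasible $x$ together with a dual slack $s$ such that $\langle x,s\rangle\le\varepsilon\langle x^0,s^0\rangle$.

Partition the coordinates into *blocks*. A *coupling of rank $k\ge1$* consists of a subspace $\hat W=\bigoplus_j\hat W_j$, with $\hat W_j$ supported on block $j$, and subspaces $W_0,W_1$ satisfying

$$W_0\subseteq W\cap\hat W,\qquad W+\hat W\subseteq W_1,\qquad \dim W_1-\dim W_0=k. \tag{2.2}$$

There are two principal examples.

1. Suppose $A$ becomes block diagonal when $k_1$ columns and $k_2$ rows are deleted. Let $W_1$ be the kernel of the undeleted rows. Let $\hat W$ consist of the vectors of $W_1$ that vanish on the deleted columns, and let $W_0=W\cap\hat W$. Treat each deleted column as a block of its own. Then $k\le k_1+k_2$.
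2. Suppose $A-\hat A$ has rank $r$, with $\hat A$ block diagonal. Taking $\hat W=\ker\hat A$, $W_0=W\cap\hat W$ and $W_1=W+\hat W$ gives $k\le2r$.

We represent a coupling by a $k\times n$ matrix $C$ whose kernel on $W_1$ is $W_0$, and an $n\times k$ matrix $J$ with columns in $W_1$ and $CJ=I$. These are found once by linear algebra and are regarded as part of the input. With $\mathcal Y=CW$ and $\mathcal V=C\hat W$ we have

$$W=\{v\in W_1:Cv\in\mathcal Y\},\qquad \hat W=\{v\in W_1:Cv\in\mathcal V\}. \tag{2.3}$$

Block $j$ knows $\hat W_j$ and its own parts of $C,J,x^0,s^0$. The coordinator knows $\mathcal Y,\mathcal V,n,\Lambda$ and the initial gap. In one *round* the coordinator broadcasts $O(k^2)$ numbers, each block computes a reply of $O(k^2)$ numbers, and the coordinator receives the sum of the replies. Put

$$T=\sqrt k\,(\log\Lambda)^9\log(\Lambda/\varepsilon).$$

**Theorem 2.1.** *Given $x^0,s^0$ and a coupling of rank $k$, a deterministic algorithm finds an $\varepsilon$-solution of (2.1) in $O(T)$ rounds. In each round a block performs linear algebra or solves its part of the convex program (6.1).*

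For $\Sigma=\operatorname{diag}(\sigma)$ with $\sigma>0$, the affine scaling vector of [BL] is

$$v_A(\sigma;q)=\operatorname*{argmin}_{v\in W}\ \Big(\langle q,v\rangle+\tfrac12|\Sigma^{-1}v|^2\Big). \tag{2.4}$$

Evaluating it means solving one linear system with matrix $A\Sigma^2A^T$.

**Theorem 2.2.** *Suppose $x^0,s^0$ and subspaces $W_0\subseteq W\subseteq W_1$ with $\dim W_1-\dim W_0=k\ge1$ are given. Suppose $W$ is otherwise accessible only through (2.4), for arbitrary $\sigma>0$ and $q$. Then a deterministic algorithm finds an $\varepsilon$-solution with $O(T)$ evaluations of (2.4). Its other work consists of linear algebra and convex programs that do not involve $W$.*

This applies, for instance, when $A$ is known except for a submatrix with $k$ rows and columns in total.

The last result charges for all the work. We count real arithmetic, comparisons, square roots, exponentials and logarithms at unit cost.

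**Theorem 2.3.** *Under the hypotheses of Theorem 2.1, suppose every block has at most $m$ coordinates. Then $n^{O(1)}$ processors find an $\varepsilon$-solution in deterministic parallel time $\sqrt{km}\,(\log\Lambda)^{O(1)}\log(1/\varepsilon)$.*

For a two-stage program with $N$ scenarios of size $m$, the rank and the corank are typically of order $Nm$. Theorem 2.3 replaces the resulting bound $\tilde O(\sqrt{Nm})$ by $\tilde O(\sqrt{km})$.

### B. Scope of the results

With singleton blocks and $\hat W=\mathbb R^n$, one can take $k=\operatorname{rank}A$. This case recovers the bound of [LS] up to logarithms. We do not improve the $\sqrt n$ bound for programs without a coupling of small rank, and we prove no lower bound. We do not study bit complexity. A block's convex program has $k+1$ variables for each of its coordinates, so the saving is in rounds and parallel time; we claim none in total arithmetic.

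Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $e=(1,\dots,1)^T$, and $E_i$ is row $i$ of a matrix $E$.

## 3. Lifted ellipsoids

This section motivates the construction and is not used later. Let $\mathbf P=\{x\in x^0+W_1:x\ge0\}$. A *lifted ellipsoid* is a set $\{x+Ev:|v|\le1\}$, where $x\in x^0+W_1$ and $E$ is an $n\times k$ matrix with columns in $W_1$. It lies in $\mathbf P$ exactly when

$$|E_i|\le x_i\qquad(1\le i\le n). \tag{3.1}$$

An ellipsoid in $C\mathbf P$ need not have such a lift. Nevertheless John's bound holds with the same constant.

**Theorem 3.1.** *Suppose $\mathbf P$ is bounded, and let $(x,E)$ maximize $|\det CE|$ subject to (3.1). Put $L=CE$. Then*

$$\{Cx+Lv:|v|\le1\}\subseteq C\mathbf P\subseteq\{Cx+Lv:|v|\le k\}.$$

*Proof.* The constraints (3.1) are strictly feasible, so there are Lagrange multipliers $(s_i,Z_i)$ with $|Z_i|\le s_i$ and $\langle Z_i,E_i\rangle=s_ix_i$. Stationarity gives $s\perp W_1$ and $Z^Tv=L^{-1}Cv$ for $v\in W_1$. Hence $\langle s,x\rangle=\operatorname{tr}Z^TE=k$.

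Equality in the Cauchy–Schwarz inequality gives $x_iZ_i=s_iE_i$, so $Z^Tx=E^Ts=0$. For $x'\in\mathbf P$ we obtain

$$|L^{-1}C(x'-x)|=|Z^Tx'|\le\langle s,x'\rangle=\langle s,x\rangle=k.\qquad\blacksquare$$

The multipliers have total weight $k$, however large $n$ is. We now replace (3.1) by a smooth penalty with the same feature.

## 4. The trajectory

Call a feasible $x>0$ and a dual slack $s$ *$\mu$-balanced* if

$$x_is_i\ge\mu\Lambda^{-2}\ \text{ for all } i,\qquad\langle x,s\rangle\le\mu\Lambda^2.$$

The initial pair is balanced for $\mu=\Lambda^{-2}\langle x^0,s^0\rangle$. A *phase* of the algorithm turns a $\mu$-balanced pair into a $(\mu/\Lambda)$-balanced pair.

At the start of a phase we replace the objective by $s/\mu$. We also apply the affine scaling that takes $x$ to $e$, transforming the subspaces and $C,J$ accordingly. Each block can do this by itself. We may therefore assume that $e$ is feasible and

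$$c_i\ge\Lambda^{-2},\qquad \langle c,e\rangle\le\Lambda^2. \tag{4.1}$$

Fix the constants

$$a=\tfrac14\Lambda^{-20},\quad \ell=74\log\Lambda,\quad R=\frac1{100\ell^2},\quad\gamma=\frac1{8\ell^2},\quad\rho=\frac{\gamma R}4 .$$

Since $\Lambda\ge100$, we have $\ell\ge340$, $\gamma\ge\Lambda^{-3}$ and $\rho\ge\Lambda^{-7}$. Also $k\le n\le\Lambda$.

### A. The penalty for one coordinate

For a scalar $x>0$, a vector $E\in\mathbb R^k$ and a parameter $\kappa\ge4a$, put $u=|E|^2/x^2$ and

$$\theta(x,E)=x^2(e^{u/2}-1),$$
$$\varphi(x,E)=a\theta(x,E)+\frac\kappa2\big((x-1)^2+|E|^2\big)-\frac1n\log x .$$

Define two weights,

$$d=\kappa+ae^{u/2},\qquad w=\frac1n+ax^2\big((u-2)e^{u/2}+2\big).$$

**Lemma 4.1.** *The function $\theta$ is convex and homogeneous of degree two. Moreover*

$$\partial_E\varphi=dE,\qquad\partial_x\varphi=\kappa(x-1)-\frac wx, \tag{4.2}$$
$$\frac1n\le w\le\frac1n+d|E|^2,\qquad 2a\theta\le d|E|^2. \tag{4.3}$$

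*For every direction $\delta=(\xi,\eta)$,*

$$\frac{d}{2+u}|\delta|^2\ \le\ \nabla^2\varphi[\delta,\delta]-\frac{\xi^2}{nx^2}\ \le\ (2+u)^2d\,|\delta|^2. \tag{4.4}$$

*Proof.* The power series of $\theta$ is a positive combination of the squares of the nonnegative convex functions $|E|^j/x^{j-1}$, $j\ge1$. This gives convexity. Formula (4.2) is direct differentiation. The function $(u-2)e^{u/2}+2$ vanishes at $0$, increases, and is at most $ue^{u/2}$. Together with $2(e^{u/2}-1)\le ue^{u/2}$, this gives (4.3).

Put $r=E/x$ and $\zeta=\eta-\xi r$. Along the line $(x,E)+\sigma\delta$ the ratio $r$ becomes $r+\sigma\zeta/(x+\sigma\xi)$. Differentiating twice gives

$$\nabla^2\theta[\delta,\delta]=e^{u/2}\Big((\xi+\langle r,\zeta\rangle)^2+\xi^2+|\zeta|^2\Big)-2\xi^2 .$$

By the Cauchy–Schwarz inequality, each of $|\delta|^2$ and $\xi^2+|\zeta|^2$ is at most $2+u$ times the other. Also $(\xi+\langle r,\zeta\rangle)^2\le(1+u)(\xi^2+|\zeta|^2)$. Since $\kappa-2a\ge\kappa/2$, we obtain (4.4). $\blacksquare$

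Thus the single number $d$ determines the gradient in $E$ and approximates the curvature of the penalty in every direction. The factor $x^2$ in $\theta$ is essential here. A penalty homogeneous of degree one would have no curvature along rays.

### B. Projection to the linking space

Let $\mathcal X$ be the set of $n\times(k+1)$ matrices $X=(x,E)$ such that $x>0$ and all columns of $X-X^e$ lie in $W_1$, where $X^e=(e,0)$. Define

$$\Psi(X)=\sum_i\varphi(x_i,E_i),\qquad G(X)=t\langle c,x\rangle+\Psi(X).$$

The function $G$ is $\kappa$-strongly convex. The *projection* of $X$ is the $k\times(k+1)$ matrix $Y=(y,L)=C(X-X^e)$. The projections fill an open convex set $\Omega$. For $Y\in\Omega$ put

$$g(Y)=\min\{G(X):X\in\mathcal X,\ C(X-X^e)=Y\}.$$

The minimizer $X(Y)$ exists, is unique, and is smooth by the implicit function theorem. We call $P=(p,Q)=\nabla g(Y)$ the *Legendre coordinates* of $Y$.

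At $X=X(Y)$, the usual formulas for a partial minimum give

$$\langle P,C\,\delta X\rangle=\langle\nabla G(X),\delta X\rangle, \tag{4.5}$$
$$\nabla^2g[\delta Y,\delta Y]=\min\{\nabla^2G[\delta X,\delta X]:C\,\delta X=\delta Y\}, \tag{4.6}$$

where $\delta X$ has columns in $W_1$. In particular $P=J^T\nabla G(X)$.

Write $D=\operatorname{diag}(d_i)$, $|v|_D=|D^{1/2}v|$ and $H=E^TDE$. Taking $\delta X=(0,E\Gamma)$ in (4.5), with $\Gamma$ arbitrary, gives

$$H=L^TQ. \tag{4.7}$$

By (4.5) the columns of $DE$ are orthogonal to $W_0$. If $L$ is invertible, then $v-EL^{-1}Cv\in W_0$ for $v\in W_1$. Hence

$$\min_{v_0\in W_0}|v+v_0|_D=|EL^{-1}Cv|_D\qquad(v\in W_1). \tag{4.8}$$

### C. Definition of the trajectory

Set $h(y,L)=-\sum_j\log L_{jj}$ if $y\in\mathcal Y$ and $L$ is lower triangular with positive diagonal. Set $h=+\infty$ otherwise. This is a closed convex function.

The function $F(X)=G(X)+h(C(X-X^e))$ has a unique minimizer $X^*$, which depends smoothly on $(\kappa,t)$. Denote its projection and Legendre coordinates by $Y^*$ and $P^*$. Then $Y^*$ minimizes $g+h$, and $-P^*\in\partial h(Y^*)$.

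The *trajectory* is the curve $X^*(\tau)$ obtained in two legs.

- **First leg.** Here $t=0$, and $\kappa=\Lambda^{20}e^{-\tau}$ decreases to $\Lambda^{-20}$.
- **Second leg.** Here $\kappa=\Lambda^{-20}$, and $t$ increases from $0$ to $\Lambda$ with $dt/d\tau=t+\Lambda^{-12}$.

The total range of $\tau$ is at most $54\log\Lambda$.

**Lemma 4.2.** *At every point of the trajectory, $H=I$, $\nabla_xG\perp W$, and*

$$t\langle c,x\rangle+\kappa|x-e|^2+\sum_i\frac{w_i}{x_i}\le k+1+t\langle c,e\rangle. \tag{4.9}$$

*Consequently $x_i\ge\frac12\Lambda^{-4}$ and $\kappa|x-e|^2\le2k+2$.*

*Proof.* Varying $E$ to $E(I+\Gamma)$, with $\Gamma$ lower triangular, shows that the lower triangle of $H-I$ vanishes. Since $H$ is symmetric, $H=I$. Varying $x$ gives $\nabla_xG\perp W$.

By (4.3), $\sum w_i\le1+\operatorname{tr}H=k+1$. Expanding $\langle\nabla_xG,x-e\rangle=0$ with (4.2) now gives (4.9). Its right side is at most $2\Lambda^3$, and $w_i\ge1/\Lambda$. This gives the lower bound on $x_i$.

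The last claim is immediate if $t\langle c,e\rangle\le k+1$. Otherwise we are on the second leg, and $\langle c,x\rangle\le2\langle c,e\rangle$. Then $\sum x_i\le2\Lambda^4$ by (4.1), so $\kappa|x-e|^2\le1$. $\blacksquare$

## 5. The geometry near the trajectory

We measure displacements and Legendre coordinates in the mutually dual norms

$$\|\delta Y\|=|(L^*)^{-1}\delta Y|,\qquad\|\delta P\|=|(L^*)^T\delta P|,$$

and use the same notation for individual columns. Call a Euclidean norm on $\mathbb R^k$ *accurate* if it is within a factor $1.1$ of $v\mapsto|(L^*)^{-1}v|$. Let $\mathcal B=\{Y:\|Y-Y^*\|\le R\}$.

### A. The Legendre transform mapping

**Theorem 5.1.** *The ball $\mathcal B$ lies in $\Omega$. For $Y\in\mathcal B$ and $(x,E)=X(Y)$ the following hold.*

1. *In any accurate norm, the eigenvalues of $\nabla^2g(Y)$ lie in $[1/(3\ell),\,4\ell^2]$.*
2. *The norms $|L^{-1}v|$ and $|EL^{-1}v|_D$ are accurate.*
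3. *For all $i$, we have $2+u_i\le\ell$ and $\Lambda^{-8}\le x_i\le6\Lambda^{13}$.*

*Proof.* Call $Y\in\Omega$ *good* if $\frac12I\preceq H\preceq2I$ and all $x_i\ge\Lambda^{-8}$. By Lemma 4.2, $Y^*$ is good.

At a good point $d_i|E_i|^2\le2$, so $u_ie^{u_i/2}\le8\Lambda^{36}$. It follows that $2+u_i\le\ell$. By (4.7), $L$ is invertible. We claim that

$$\frac1{2\ell}|L^{-1}\delta Y|^2\le\nabla^2g[\delta Y,\delta Y]\le3\ell^2|L^{-1}\delta Y|^2. \tag{5.1}$$

The lower bound follows from (4.4), (4.6) and (4.8). For the upper bound use $\delta X=EL^{-1}\delta Y$ in (4.6). The logarithmic terms contribute at most $\ell|L^{-1}\delta Y|^2$, and the remaining terms at most $2\ell^2|L^{-1}\delta Y|^2$.

For $Y\in\mathcal B$, the matrix $X^*+E^*(L^*)^{-1}(Y-Y^*)$ has first column at least $(1-R\sqrt\ell)x^*>0$. Thus $\mathcal B\subseteq\Omega$. On $\mathcal B$ we have $L=L^*(I+\Gamma)$ with $|\Gamma|\le R$. The norms defined by $L$ and $L^*$ therefore agree within a factor $1.001$.

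Suppose $Y\in\mathcal B$ and the whole segment from $Y^*$ to $Y$ is good. Integrating (5.1) gives $\|P-P^*\|\le0.0301$. Since $Q^*=(L^*)^{-T}$, formula (4.7) reads $H=(I+\Gamma)^T(I+\Theta)$ with $|\Theta|\le0.0301$. Hence

$$|H-I|\le0.031. \tag{5.2}$$

Next, (4.5) gives

$$\langle\nabla_xG(X)-\nabla_xG(X^*),\,x-x^*\rangle=\langle p-p^*,y-y^*\rangle\le1.$$

Expanding with (4.2) and using (4.3), we find

$$\sum_i\Big(w_i^*\frac{x_i}{x_i^*}+w_i\frac{x_i^*}{x_i}\Big)\le1+\sum_iw_i+\sum_iw_i^*\le3k+3 .$$

So $x_i$ and $x_i^*$ agree within a factor $6\Lambda^2$. By Lemma 4.2, $\frac12\Lambda^{-4}\le x_i^*\le\Lambda^{11}$. Therefore

$$\tfrac1{12}\Lambda^{-6}\le x_i\le6\Lambda^{13}. \tag{5.3}$$

By (5.2) and (5.3), the inequalities defining goodness are strict at $Y$. Continuity along segments now shows that all of $\mathcal B$ is good. The three assertions follow from (5.1)–(5.3). $\blacksquare$

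The proof allows individual coordinates $x_i$ to change by polynomial factors inside $\mathcal B$. The projected metric stays stable because, by (4.7), it can be read from the *gradient* of $g$.

### B. The length of the trajectory

A dot denotes $d/d\tau$. Put $\chi=0$ on the first leg and $\chi=1$ on the second.

**Theorem 5.2.** *Along the trajectory,*

$$\|\dot Y^*\|+\|\dot Q^*\|+\|\dot p^*-\chi p^*\|\le15\,\ell\sqrt k.$$

*Proof.* We omit the stars. Let $|\cdot|_G$ and $|\cdot|_F$ be the norms given by the Hessians of $G$ and $F$. The second is defined on directions tangent to the domain of $F$, where it dominates the first. Each of the three terms of $\Psi$ is convex, so its Hessian is dominated by that of $G$. We bound their gradients in turn.

Let $\Psi_1=a\sum_i\theta(x_i,E_i)$. Homogeneity gives $\nabla\Psi_1=\nabla^2\Psi_1\,X$. By (4.3), $\nabla^2\Psi_1[X,X]=2\Psi_1\le\operatorname{tr}H=k$. Hence $|\langle\nabla\Psi_1,\delta X\rangle|\le\sqrt k\,|\delta X|_G$.

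Since $\kappa|E|^2\le k$, Lemma 4.2 gives

$$\kappa|\langle X-X^e,\delta X\rangle|\le\sqrt{3k+2}\;|\delta X|_G. \tag{5.4}$$

The logarithmic terms contribute at most $|\delta X|_G$. Altogether,

$$|\langle\nabla\Psi,\delta X\rangle|\le5\sqrt k\,|\delta X|_G. \tag{5.5}$$

On the second leg, (4.1) also gives

$$\Lambda^{-12}|\langle c,\delta x\rangle|\le\sqrt\kappa\,|\delta x|\le|\delta X|_G. \tag{5.6}$$

For a tangent direction, the derivative of $h$ is at most $\sqrt k\,|\delta X|_F$ in absolute value. Stationarity of $F$ and (5.5) then give $t|\langle c,\delta x\rangle|\le6\sqrt k\,|\delta X|_F$.

Differentiating the stationarity condition yields $|\dot X|_F^2=-\langle\partial_\tau\nabla G,\dot X\rangle$. Here $\partial_\tau\nabla G$ equals $-\kappa(X-X^e)$ on the first leg and $((t+\Lambda^{-12})c,0)$ on the second. In both cases

$$|\dot X|_F\le7\sqrt k.$$

By (4.4), (4.8) and $H=I$, it follows that $\|\dot Y\|\le7\sqrt{k\ell}$. Since $Q=L^{-T}$, also $\|\dot Q\|=|L^{-1}\dot L|\le7\sqrt{k\ell}$.

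It remains to treat $p$. For fixed $v\in W_1$, differentiating (4.5) gives

$$\langle\dot p,Cv\rangle=\nabla^2G[\dot X,(v,0)]+\langle\partial_\tau\nabla_xG,v\rangle .$$

On the second leg, $\partial_\tau\nabla_xG=\nabla_xG-\nabla_x\Psi+\Lambda^{-12}c$. Thus (5.4)–(5.6) give, on either leg,

$$|\langle\dot p-\chi p,Cv\rangle|\le13\sqrt k\,|(v,0)|_G.$$

Take $v=Eq$ with $|q|=1$. Then $Cv=Lq$, and $|(v,0)|_G^2\le\ell^2+\ell$ by (4.4). Hence $\|\dot p-\chi p\|\le14\ell\sqrt k$. Since $14\sqrt\ell\le\ell$, the theorem follows. $\blacksquare$

## 6. Mixed coordinates

The blocks cannot evaluate $g$ separately, because a linking row constrains all of them. They can, however, respond separately to values of the linking variables and prices for the linking rows. This amounts to using ordinary coordinates in some directions and Legendre coordinates in the others.

Let $V$ be the space of $k\times(k+1)$ matrices with columns in $\mathcal V$. Given *data* $(\bar Y,\bar P)$, the *local problem* is

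$$\text{minimize } G(X)-\langle\bar P,CX\rangle \tag{6.1a}$$

subject to

$$X\in X^e+J\bar Y+\hat W^{k+1},\qquad x>0. \tag{6.1b}$$

Here $\hat W^{k+1}$ is the space of matrices with columns in $\hat W$. Both the objective and the constraints separate by blocks.

By (2.3) and (4.5), $X$ solves (6.1) exactly when $X=X(Y)$ for some $Y$ satisfying

$$Y-\bar Y\in V,\qquad\nabla g(Y)-\bar P\perp V. \tag{6.2}$$

The solution is unique when it exists. The matrices $Y=C(X-X^e)$ and $P=J^T\nabla G(X)$ are sums over blocks, so one round delivers them to the coordinator.

Fix an accurate norm. Use orthonormal coordinates for it on the columns of $Y$, and the dual coordinates on the columns of $P$. In this section $|\cdot|$ refers to these coordinates. Let subscripts $\parallel$ and $\perp$ denote components in $V$ and its orthogonal complement, and put

$$z=Y_\perp+P_\parallel,\qquad z'=Y_\parallel+P_\perp.$$

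Then (6.2) says that $z=\bar z$.

The *error* of the data is $|\bar z-z^*|$ computed in the norm $\|\cdot\|$. Its square is the squared distance of $\bar Y-Y^*$ from $V$, plus the squared norm of $\bar P-P^*$ as a functional on $V$. Passing to another accurate norm therefore changes it by a factor of at most $1.1$.

**Lemma 6.1.** *If $|\bar z-z^*|<2\rho$, the local problem has a solution whose projection $Y$ lies in $\mathcal B$. It satisfies*

$$\langle z-z^*,z'-z'^*\rangle\ge\gamma\big(|z-z^*|^2+|z'-z'^*|^2\big), \tag{6.3}$$
$$|Y-Y^*|^2+|P-P^*|^2\le\gamma^{-2}|z-z^*|^2. \tag{6.4}$$

*Proof.* Let $Y\in\mathcal B$, and let $\delta$ denote differences from the starred values. Then $\delta P$ is the image of $\delta Y$ under an average of Hessians of $g$. By Theorem 5.1, $\langle\delta Y,\delta P\rangle$ is at least $|\delta Y|^2/(3\ell)$ and at least $|\delta P|^2/(4\ell^2)$. Hence

$$\langle\delta Y,\delta P\rangle\ge\gamma(|\delta Y|^2+|\delta P|^2).$$

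Both sides are unchanged when $(\delta Y,\delta P)$ is replaced by $(\delta z,\delta z')$. This proves (6.3) on $\mathcal B$, and (6.4) follows by the Cauchy–Schwarz inequality.

The same argument for infinitesimal displacements shows that $Y\mapsto z$ is a local diffeomorphism. The open ball $|Y-Y^*|<R/2$ lies in $\mathcal B$, and its image is open. By (6.4), its boundary maps outside the open ball $|z-z^*|<2\rho$. The image therefore meets the latter ball in a nonempty set that is both open and relatively closed. So it covers that ball. $\blacksquare$

Having received $(Y,P)$, the coordinator computes new data by the *correction step*

$$\hat Y=\operatorname*{argmin}_Z\Big(h(Z)+\langle P,Z\rangle+\frac1{2\gamma}|(Z-Y)_\perp|^2+\frac\gamma2|(Z-Y)_\parallel|^2\Big), \tag{6.5a}$$
$$\hat P=P+\gamma^{-1}(\hat Y-Y)_\perp+\gamma(\hat Y-Y)_\parallel. \tag{6.5b}$$

Problem (6.5a) separates by columns. The first column requires a linear system. Each other column involves one logarithm, and reduces by linear elimination to a quadratic equation.

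**Lemma 6.2.** *Under the hypothesis of Lemma 6.1, $|\hat z-z^*|\le(1-\gamma^2)|z-z^*|$.*

*Proof.* By construction $-\hat P\in\partial h(\hat Y)$. Since also $-P^*\in\partial h(Y^*)$, convexity gives

$$\langle\hat z-z^*,\hat z'-z'^*\rangle=\langle\hat Y-Y^*,\hat P-P^*\rangle\le0.$$

Taking components in (6.5b) gives $\hat z-\gamma\hat z'=z-\gamma z'$. Therefore

$$|\hat z-z^*|\le|(z-z^*)-\gamma(z'-z'^*)|. \tag{6.6}$$

By (6.3), the square of the right side is at most $(1-2\gamma^2)|z-z^*|^2$. $\blacksquare$

The *corrector* starts from data of error at most $\rho$. Its first local solution supplies an accurate norm, by Theorem 5.1(2). It keeps that norm fixed and alternates (6.1) and (6.5). After $j$ rounds the error is at most

$$1.21\,(1-\gamma^2)^j\rho. \tag{6.7}$$

## 7. The algorithm

### A. Starting a phase

Let $\hat\Pi$ be the orthogonal projection onto $\hat W$, which is block diagonal. With $J'=(I-\hat\Pi)J$, the orthogonal projection onto $W_1$ is

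$$\Pi_1=\hat\Pi+J'(J'^TJ')^+J'^T.$$

Let $L_0$ be the lower triangular Cholesky factor of $C\Pi_1C^T$, and put $U=\Pi_1C^TL_0^{-T}$. The columns of $U$ form an orthonormal basis of $W_1\cap W_0^\perp$, and $CU=L_0$.

The orthogonal projection onto $W$ is $\Pi_1-U\Pi'U^T$, where $\Pi'$ projects $\mathbb R^k$ onto $(L_0^{-1}\mathcal Y)^\perp$. Thus $O(1)$ rounds suffice to compute $L_0$ and $U$, or to project a vector onto $W$.

At $\tau=0$, where $\kappa=\Lambda^{20}$, use the data

$$\bar Y=(0,\kappa^{-1/2}L_0),\qquad\bar P=(0,\kappa^{1/2}L_0^{-T}).$$

**Lemma 7.1.** *These data have error at most $\rho/2$.*

*Proof.* The matrix $X^0=(e,\kappa^{-1/2}U)$ minimizes $\frac\kappa2|X-X^e|^2+h(C(X-X^e))$. The remaining terms of $F$ have gradient of norm at most $2$ there. Strong convexity gives $|X^*-X^0|\le2/\kappa$.

Since $L_0^{-1}C=U^T$ on $W_1$, it follows that $|\kappa^{1/2}L_0^{-1}(Y^*-\bar Y)|\le2\Lambda^{-10}$. As $Q^*=(L^*)^{-T}$, both $\|\bar Y-Y^*\|$ and $\|\bar Q-Q^*\|$ are at most $3\Lambda^{-10}$. By (4.2), (4.5) and (4.9),

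$$\|p^*\|=|E^{*T}\nabla_xG(X^*)|\le\kappa^{-1/2}(k+3).$$

The error is thus at most $(k+9)\Lambda^{-10}\le\rho/2$. $\blacksquare$

### B. Following the trajectory

Suppose the error is at most $\rho/2$. Advance $\tau$ by $\Delta=\rho/(100\ell\sqrt k)$, shortening $\Delta$ if necessary at the end of a leg. Multiply the first column of $\bar P$ by $e^{\chi\Delta}$.

By Theorem 5.2, the norms $\|\cdot\|$ change during this step by a factor of at most $e^{0.15\rho}$. Integrating the same theorem, with the integrating factor $e^{-\chi\tau}$ for $p^*$, bounds the new error by

$$1.1\,(\rho/2+0.15\rho)<\rho.$$

By (6.7), $O(\gamma^{-2})=O(\ell^4)$ rounds of the corrector restore error $\rho/2$. The trajectory requires $O(\ell/\Delta)=O(\sqrt k\,\ell^6)$ advances, hence $O(\sqrt k\,\ell^{10})$ rounds.

### C. Ending a phase

At the endpoint, $t=\Lambda$ and $\kappa=\Lambda^{-20}$. Use $O(\ell^5)$ more rounds to reduce the error to $\Lambda^{-60}$, and solve (6.1) once more. Strong convexity, (4.5) and (6.4) give

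$$\kappa|X-X^*|^2\le\langle Y-Y^*,P-P^*\rangle\le\gamma^{-2}\Lambda^{-120}.$$

Hence $|X-X^*|\le\Lambda^{-47}$.

Let $x^+$ be the orthogonal projection of $x$ onto $e+W$. Let $s^+$ be the orthogonal projection of $-\nabla_x\Psi(X)/\Lambda$ onto $c+W^\perp$.

**Lemma 7.2.** *If $|X-X^*|\le\Lambda^{-40}$, then $(x^+,s^+)$ is $(1/\Lambda)$-balanced.*

*Proof.* By Lemma 4.2, $s^*=-\nabla_x\Psi(X^*)/\Lambda$ lies in $c+W^\perp$. By (4.1) and (4.9), $\frac12\Lambda^{-4}\le x_i^*\le2\Lambda^4$. Formula (4.2) gives

$$\Lambda x_i^*s_i^*=w_i^*-\kappa x_i^*(x_i^*-1).$$

Hence $\Lambda x_i^*s_i^*\ge1/(2n)$ and $\Lambda\langle x^*,s^*\rangle\le k+2$. In particular $s_i^*\ge\frac14\Lambda^{-6}$.

On the segment from $X^*$ to $X$ we have $u_i\le\ell$, so $d_i\le\Lambda^{17}$. By (4.4), $\nabla^2\Psi\preceq\Lambda^{20}I$ there. Orthogonal projections do not increase distances, so $|x^+-x^*|\le\Lambda^{-40}$ and $|s^+-s^*|\le\Lambda^{-21}$.

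Every coordinate of $x^+$ and $s^+$ thus has relative error at most $1/10$. This gives $\Lambda x_i^+s_i^+\ge\Lambda^{-2}$ and $\Lambda\langle x^+,s^+\rangle\le\Lambda^2$. $\blacksquare$

### D. Proofs of the main results

*Proof of Theorem 2.1.* Undoing the scaling, a phase turns a $\mu$-balanced pair into a $(\mu/\Lambda)$-balanced pair in $O(\sqrt k\,\ell^{10})$ rounds. After $j$ phases the gap is at most $\Lambda^{-j}\langle x^0,s^0\rangle$. Taking $j=\lceil\log(1/\varepsilon)/\log\Lambda\rceil$ gives $O(T)$ rounds. $\blacksquare$

*Proof of Theorem 2.2.* Use one block and $\hat W=W_0$, so that $V=0$. The subspace $W$ is then needed only for the first column of (6.5a) and for the two projections that end a phase. Each projection is one evaluation of (2.4) with $\sigma=e$.

In each run of the corrector, use the accurate norm $|EL^{-1}v|_D$ from its first local solution. By (4.8) this is the quotient norm of $|\cdot|_D$. The current $y$ lies in $\mathcal Y$, by induction from $y=0$. By (4.5), $\langle p,Cv\rangle=\langle\nabla_xG(X),v\rangle$ for $v\in W$. The first column of (6.5a) is therefore

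$$\hat y=y+\gamma\,C\,v_A\big(D^{-1/2}e;\ \nabla_xG(X)\big).$$

So each correction step costs one evaluation. $\blacksquare$

## Appendix A. Parallel time

We prove Theorem 2.3. The linear algebra used above, including ranks, pseudoinverses and Cholesky factors, takes polylogarithmic parallel arithmetic time [Cs], [BGH]. It remains to show that approximate local solutions suffice and can be found quickly.

**Approximate solutions suffice.** In each phase replace $J$ by $UL_0^{-1}$. Suppose each local problem returns a point $\tilde X$ that satisfies (6.1b) and has $|\tilde X-X|\le\Lambda^{-200}$.

By Theorem 5.1(3) and (4.4), $\nabla^2G\preceq\Lambda^{24}I$ between $X$ and $\tilde X$. By (4.8), $\|Cv\|\le|v|_{D^*}\le\Lambda^{11}|v|$ for $v\in W_1$. Also $JL^*=UU^TE^*$ has operator norm at most $\kappa^{-1/2}\le\Lambda^{10}$. The computed matrices $\tilde Y=C(\tilde X-X^e)$ and $\tilde P=J^T\nabla G(\tilde X)$ therefore satisfy

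$$\|\tilde Y-Y\|+\|\tilde P-P\|\le\Lambda^{-160}.$$

The norm $|\tilde L^{-1}v|$ is still accurate, and we use it in the corrector.

Inequality (6.6) holds for arbitrary input to (6.5). Hence Lemma 6.2 acquires an additive error of at most $\Lambda^{-150}$, and (6.7) acquires one of at most $2\gamma^{-2}\Lambda^{-150}\le\Lambda^{-143}$. All error targets in Section 7 are at least $\Lambda^{-60}$, so they are reached in the same order of rounds. The hypothesis of Lemma 7.2 still holds.

**Solving a local problem.** We use the standard bound for barrier methods ([NN]; [R2], Section 2.4):

> Suppose a bounded convex set has a self-concordant barrier of parameter $\nu$. Suppose that, within its affine hull, it contains the ball of radius $r_1$ about a given point and lies in the concentric ball of radius $r_2$. Then $O(\sqrt\nu\log(\nu r_2/(r_1\epsilon')))$ Newton steps minimize a linear function to within a fraction $\epsilon'$ of its range.

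For each coordinate $i$ of a block, introduce variables $\alpha_i,\beta_i,\lambda_i,\omega_i$ with

$$|E_i|^2\le4x_i\alpha_i,\qquad x_ie^{\alpha_i/x_i}\le\beta_i,\qquad-\log x_i\le\lambda_i,$$
$$a\beta_i^2+\Big(\frac\kappa2-a\Big)x_i^2-\kappa x_i+\frac\kappa2|E_i|^2+\frac{\lambda_i}n\le\omega_i.$$

The least possible $\omega_i$ is $\varphi(x_i,E_i)-\kappa/2$. Each of these convex constraints has a standard barrier of constant parameter [NN].

Add the constraint that the vector of all the block's variables has norm at most $\Lambda^{200}$. By Theorem 5.1(3) this does not exclude the solution. The block's problem now has a linear objective and a barrier with $\nu=O(m)$. On the directions allowed by (6.1b), the linear part of (6.1a) agrees with $-\nabla\Psi$ at the solution. Hence the objective has range $\Lambda^{O(1)}$.

For the first local problem of a phase, start from the point $X^0$ of Lemma 7.1. For later ones, start from $\tilde X+\tilde E\tilde L^{-1}\delta Y$. Here $\tilde X$ is the previous computed solution, and $\delta Y$ minimizes $|\tilde L^{-1}\delta Y|$ over $\bar Y-\tilde Y+V$.

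The error bounds of Sections 6 and 7 give $|\tilde L^{-1}\delta Y|\le3R$. So this point satisfies (6.1b), with $\Lambda^{-9}\le x_i\le\Lambda^{14}$ and $u_i\le2\ell$. Choose

$$\alpha_i=\frac{|E_i|^2}{4x_i}+x_i,\qquad \beta_i=x_ie^{1+\alpha_i/x_i},$$

and leave slack $1$ in the other two constraints. The feasible set then contains a relative ball of radius $\Lambda^{-O(1)}$ about the starting point.

Thus $O(\sqrt m\log\Lambda)$ Newton steps give objective error $\Lambda^{-500}$ in each block. Strong convexity then gives $|\tilde X-X|\le\Lambda^{-200}$. All blocks work simultaneously, so a round takes parallel time $\sqrt m\,(\log\Lambda)^{O(1)}$. Multiplying by $O(T)$ proves Theorem 2.3. $\blacksquare$
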